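# Greedy Kernel Forests Recover Identifiable Poses from Rendered Images at the Nearest-Neighbor Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the accuracy of greedy regression trees that are trained on rendered images and score their splits with a Gaussian kernel on poses. Poses range over a bounded semialgebraic set of dimension $q$, with a density that is positive and continuous almost everywhere. The features are any noise-free semialgebraic function of the pose, possibly discontinuous. Given $n$ examples and minimum leaf size $k=o(n)$, we prove that whenever the features determine the test pose, the set of all poses reaching its leaf has diameter $O_P((k/n)^{1/q})$. This is the order of the distance to the $k$th nearest training pose, so it cannot be improved. No impurity decrease condition, forced split or constraint on cell shape is needed. The rate persists with random candidate features under an explicit redundancy condition, and it passes to mean and mean-shift voting. In contrast, when all features are offered at each node, the Gaussian entropy gain can be inconsistent for the identity renderer, and the variance gain can lose a power of $n$.

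## 1 Introduction

Regression forests have been widely used to estimate body, head and hand poses from depth images (Girshick et al. 2011; Fanelli et al. 2011; Xu et al. 2016). Their training data are often produced by drawing poses and rendering them. Xu et al. (2016) asked what such a system achieves when synthetic examples are unlimited, and proved consistency of the version that averages its votes.

Their theorem leaves the success of greedy splitting unexplained. It takes the $d=3000$ features to be uniform on a cube, although they are functions of only 27 pose parameters. Its proof makes progress only at nodes that are offered a single feature, which happens with probability below $10^{-290}$ at the settings used. It gives no rate, and the authors leave their two mean-shift predictors open.

The underlying question is whether a greedy tree can invert a renderer as efficiently as the number of pose parameters allows. We show that the answer depends on the split criterion:

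- With a kernel gain, the answer is yes for every semialgebraic renderer, at the poses that the features determine. The rate in probability is exactly $(k/n)^{1/q}$, even for leaves with one example. Random candidate features are allowed if the features are sufficiently redundant (Theorem 1).
- With independent sub-Gaussian label noise and a suitable leaf size, the same trees attain $(\log n/n)^{1/(q+2)}$ (Theorem 2). With exact labels and leaves that are large compared with $\log n$, the votes converge to the posterior for any measurable renderer (Theorem 3).
- With the Gaussian entropy gain or the variance gain, the answer is no in general (Theorem 4).

Three observations drive the proof. A nonconstant function of the pose cannot be independent of the pose, so a kernel gain cannot stall. In a small cell, a greedy split avoids directions that are already thin. As a result, the splits along a path cannot pass through the same small region twice in the same feature.

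### 1.1 Related Work

Many consistency results for forests require every feature to be split with positive probability (Biau 2012; Denil et al. 2014; Xu et al. 2016). The kernel gain used here is due to Geurts et al. (2006) and Ćevid et al. (2022), and the theory in the latter is also of this kind. Bettinger et al. (2026) show that random splitting need not give optimal rates, and restore them by constraining cell shapes.

Greedy splitting is known to be consistent for additive models (Scornet et al. 2015; Klusowski and Tian 2024). Polynomial rates follow if a sufficient impurity decrease is assumed in every cell (Chi et al. 2022; Mazumder and Wang 2023). Xu, Cai and Tan (2026) obtain pointwise rates that are optimal up to logarithms, under that assumption, further structural conditions and a full-dimensional density. Vu and Watson (2026) assume a spectral gain condition instead. Interactions can defeat variance splitting (Tan et al. 2024), and our second counterexample uses this familiar mechanism.

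Adaptation to intrinsic dimension is known for globally optimized dyadic trees (Scott and Nowak 2006) and for trees built from the geometry of the features (Dasgupta and Freund 2008; Verma et al. 2009; Kpotufe 2009). Huo et al. (2023) treat forests on manifolds under a strong honesty assumption and leave data-dependent splits for future work. We know of no published optimal rate for label-driven greedy axis-aligned trees on curved lower-dimensional data.

Several of our tools are borrowed. Summing gains over levels follows Nobel (1997), integrating a covariance over thresholds follows Klusowski and Tian (2024), and counting partitions follows Lugosi and Nobel (1996).

## 2 Regression Forest Models for Rendered Data

### 2.1 Training Data

The *rendering model* consists of:

- a bounded semialgebraic set of poses $\Omega\subset\mathbb R^{q'}$, of dimension $q\ge1$;
- a prior $\pi$ whose density, with respect to $q$-dimensional Hausdorff measure on $\Omega$, is positive and continuous at almost every point;
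- a semialgebraic map $R:\Omega\to\mathbb R^d$ from poses to features.

"Semialgebraic" may be replaced throughout by "definable in an o-minimal expansion of the real field."

The model covers the exact depth map of a linearly skinned triangle mesh. The vertices are polynomial in the joint rotation matrices, and the first intersection of a ray with finitely many triangles is semialgebraic in the vertices. Depth-difference features are then semialgebraic too. Silhouettes and self-occlusion are allowed, since $R$ need not be continuous or injective.

The training pairs $(X_i,Y_i)_{i\le n}$ and the test pair $(X,Y)$ are independent, with $Y\sim\pi$ and $X=R(Y)$, and likewise for each $i$. A pose is *identifiable* if no other pose has the same features.

### 2.2 The Split Criteria

Let $\lambda$ be a nondegenerate centered Gaussian measure on $\mathbb R^{q'}$. Regard $H=L^2(\lambda;\mathbb C)$ as a real Hilbert space, and put $\psi(y)=e^{i\langle\cdot,y\rangle}\in H$. Then $\langle\psi(y),\psi(y')\rangle$ is a Gaussian kernel, whose bandwidth stays fixed.

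A split $(j,t)$ sends $x$ to the left if $x_j\le t$. Suppose it sends a fraction $\theta$ of a node's examples to the left, and let $m_l,m_r$ be the means of $\psi(Y_i)$ in the two children. Its *kernel gain* is
$$G=\theta(1-\theta)\|m_l-m_r\|^2. \tag{1}$$
This is the decrease in the sample variance of $\psi(Y)$. The *score* is either $G$, or $G$ times the balance term $\min(\theta,1-\theta)/\max(\theta,1-\theta)$ of Xu et al. (2016). All results hold for both choices.

A split is *admissible* if each child receives at least $k_n$ examples, where $1\le k_n=o(n)$. A node with no admissible split is a leaf. Any other node draws independent copies of a random feature set $\mathcal J$ until one offers an admissible split. It then takes an admissible split of highest score among those features.

The law of $\mathcal J$ is fixed, with $P(j\in\mathcal J)\ge p>0$ for all $j$. Offering all features is the case $p=1$.

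### 2.3 Prediction

The *pose cell* $C_n(x)$ is the set of all $y\in\Omega$ for which $R(y)$ reaches the same leaf as $x$. The cell $C_n(X)$ contains $Y$ and every vote stored in that leaf, including any votes from a separate estimation sample. So a forest prediction $\hat Y$ in the convex hull of the votes satisfies
$$|\hat Y-Y|\le\max_{\text{trees}}\operatorname{diam}C_n(X). \tag{2}$$
This covers the mean, and mean shift with any positive static or dynamic weights. These are the voting rules called Baseline-M, Baseline-S and DHand by Xu et al. (2016).

### 2.4 Theoretical Analysis

Write $R_J=(R_j)_{j\in J}$. A feature set $J$ *spans* at $y$ if the derivative of $R_J$ at $y$, which exists almost everywhere, has rank $q$. Let $\rho(y)$ be the probability that $\mathcal J$ does not span at $y$, and put
$$\Omega_*=\Big\{y\text{ identifiable}:\ \rho(y)\le\frac{p}{48(q+1)^7}\Big\}.$$
When all features are offered, $\Omega_*$ contains almost every identifiable pose (Lemma 3).

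**Theorem 1** *In the rendering model, for every $\delta>0$ there is $M<\infty$ such that*
$$\limsup_{n\to\infty}P\Big(Y\in\Omega_*,\ \operatorname{diam}C_n(X)>M(k_n/n)^{1/q}\Big)\le\delta .$$
*The same rate holds for every prediction covered by (2), for any fixed number of trees.*

The rate is exact. The cell $C_n(X)$ contains $Y$ and at least $k_n$ training poses. For almost every $y$, the expected number of training poses within $\epsilon(k_n/n)^{1/q}$ of $y$ is at most $C(y)\epsilon^qk_n$. By Markov's inequality, $(n/k_n)^{1/q}\operatorname{diam}C_n(X)$ is bounded away from zero in probability.

The condition on $\rho$ asks for only logarithmic redundancy. Suppose features are offered independently with probability $p$, and there are $L$ disjoint spanning sets at $y$. Reveal these sets one at a time, as in Karger (1998). Each multiplies the expected rank deficiency by at most $1-p$, so $\rho(y)\le q(1-p)^L$. Hence
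$$L\ge p^{-1}\log\big(48(q+1)^8/p\big)$$
suffices, whatever $d$ is. This also covers the $1+\mathrm{Binomial}(d-1,p)$ uniformly chosen candidates of Xu et al. (2016), which can be coupled to contain such a sample.

**Theorem 2** *In the rendering model, replace the training labels by $Y_i+\xi_i$, where the $\xi_i$ are i.i.d., centered, sub-Gaussian and independent of the poses. Put $r_n=(\log n/n)^{1/(q+2)}$ and $k_n=\lceil nr_n^q\rceil$. Then the mean $\hat Y$ of the labels in the leaf of $X$ satisfies $|\hat Y-Y|\,1\{Y\in\Omega_*\}=O_P(r_n)$.*

The exponent is the classical one for Lipschitz regression in dimension $q$ (Stone 1982). The next result covers ambiguous images.

**Theorem 3** *Let $\pi$ be any prior on a bounded set and $R$ any Borel map, with exact labels. If $k_n/\log n\to\infty$ and $k_n=o(n)$, then for each bounded Borel $g$, the mean of $g(Y_i)$ in the leaf of $X$ differs from $E[g(Y)\mid X]$ by $o_P(1)$.*

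Proofs are given in the appendices.

## 3 Discussion

### 3.1 Comparison with Other Split Criteria

The *entropy gain* of Xu et al. (2016) is the decrease in $\frac12\log\det$ of the sample pose covariance, with children weighted by their sizes. The *variance gain* is (1) with $\psi(y)=y$.

**Theorem 4** *Let all features be offered at every node.*

*(a) Let $\Omega=[0,1]\times[-1,1]$ have density $1-|y_2|$, let $R$ be the identity, and let $k_n/\log n\to\infty$. With probability tending to one, a tree grown with the entropy gain never splits on the second feature.*

*(b) Let $q\ge4$ and let $k_n$ be fixed. There is a semialgebraic bijection $R$ of $[0,1)^q$ with the following property under the uniform prior and the variance gain. For every $a>2/(3(q-1))$, with probability tending to one, every vote in the leaf of $X$ is at distance at least $n^{-a}$ from $Y$.*

Since $2/(3(q-1))<1/q$, part (b) is a polynomial loss. The failure in (a) comes from scale invariance: a coordinate that is already well resolved keeps offering the same entropy gain.

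### 3.2 Limitations

Our rates hold in probability, so they control quantiles of the error rather than its mean. The constant $M$ is not explicit and depends on the model, including $d$. Features must be exact, with no sensor noise or quantization, and no rate is claimed at ambiguous poses. The positive results use the kernel gain and no depth cap, so they do not give a rate for the exact system of Xu et al. (2016).

## 4 Conclusion and Outlook

For semialgebraic renderers, greedy kernel splitting locates identifiable poses as accurately, in order of magnitude, as a nearest-neighbor search that knows the true pose. Neither of the two usual criteria has this guarantee. Natural next questions are the mean error, the effect of sensor noise, and the weakest sufficient condition on $\rho$.

## Appendix A: Proof of the Main Theorem

We establish seven lemmas and then combine them.

Distances in $\mathbb R^d$ use the maximum norm, and a *box* is a product of intervals. Let $\mu$ be the law of $X$, let $N(B)$ count the examples in $B$, and put $\mu_n=N/n$. Let $A_T(x)$ be the node at depth $T$ containing $x$, or its leaf if that comes first. We call these the depth-$T$ cells. Events indexed by $T$ and $n$ are *negligible* if their probabilities satisfy $\lim_T\limsup_n P=0$.

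Only two properties of $\psi$ are used:

- **(K1)** $\psi$ is $C^1$, $\|\psi\|\le1$, and its derivative is injective.
- **(K2)** The functions $\langle h,\psi(\cdot)\rangle$, $h\in H$, are dense in $L^1(\pi)$.

Property (K2) holds because a bounded $f$ annihilating these functions would make the Fourier transform of $f\pi$ vanish.

For a split, put $D=\operatorname{Cov}(\psi(Y),1\{X_j>t\})=\theta(1-\theta)(m_r-m_l)$, computed within the node. Whenever $\|m_l-m_r\|\le\omega$,
$$4\|D\|^2\le G\le\omega\|D\|\le\theta(1-\theta)\omega^2. \tag{3}$$
This holds for both sample and population quantities.

### A.1 Sampling and Coarse Progress

Let $\Delta_n(L)$ be the supremum of $\sum_i|\mu_n(B_i)-\mu(B_i)|$ over families of at most $L$ boxes that lie in pairwise disjoint nodes of some axis-aligned tree.

**Lemma 1** $\lim_{\epsilon\to0}\limsup_n E\,\Delta_n(\epsilon n)=0$.

*Proof* Keep only the splits at lowest common ancestors of the nodes. Then cut out each $B_i$ with at most $2d$ further splits, allowing strict inequalities and empty leaves. Any union of some of the $B_i$ is now a union of leaves of a tree with $s=(2d+1)\lceil\epsilon n\rceil$ splits.

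On $n$ given points, such a union is determined by the tree shape, the feature at each split, the number of points in each leaf and the chosen leaves. Indeed, these counts determine each split in turn from the root. The number of traces is therefore at most
$$S=(4d)^s\binom{n+s}{s}2^{s+1},$$
and $\limsup_n n^{-1}\log S\to0$ as $\epsilon\to0$.

The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $t$ by $8Se^{-nt^2/32}$ (Devroye et al. 1996, Theorem 12.5). Finally, $\Delta_n$ is at most twice that deviation. ∎

**Lemma 2** *Let $R$ be any Borel map and $\pi$ any prior on a bounded set. Given the tree and $X$, draw $X'$ from $\mu$ conditioned on $A_T(X)$. For every $\xi>0$, the event $|X-X'|>\xi$ is negligible.*

*Proof* Let $G^*(A)\le1$ be the largest gain of any split of $A$, or zero if there is none. If a maximizing split is inadmissible, then $G^*(A)\le4k_n/N(A)$. Otherwise its feature is offered with probability at least $p$. Its balance term is at least $G^*(A)/4$ by (3), so the chosen split then has gain at least $G^*(A)^2/4$.

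The chosen gains, weighted by $\mu_n(A)$, sum to at most one over the tree. Hence at some depth below $T$,
$$E\sum_A\mu_n(A)G^*(A)^2\le\frac4{pT}+o(1). \tag{4}$$

Fix a feature $j$ and an increasing bijection $\phi:\mathbb R\to(0,1)$. The sample covariance in $A$ of $\langle h,\psi(Y)\rangle$ and $\phi(X_j)$ equals $\int\langle h,D(j,t)\rangle\,d\phi(t)$. So the sample moments in $A$ satisfy
$$\operatorname{Var}_A\phi(X_j)\le\|h\|\,G^*(A)^{1/2}+E_A\big|\phi(X_j)-\langle h,\psi(Y)\rangle\big|.$$

Average this with weights $\mu_n(A)$ and take expectations. Because $X_j$ is a function of $Y$, (K2) gives an $h$ that makes the last term arbitrarily small. By (4) and Jensen's inequality, the first term is then small for large $T$.

Refining the partition to depth $T$ only decreases the average variance. There are at most $2^T$ cells, so the uniform law of large numbers for boxes transfers the bound to $\mu$. Thus $\lim_T\limsup_nE(\phi(X_j)-\phi(X'_j))^2=0$. Both $X$ and $X'$ have the fixed law $\mu$, and the claim follows. ∎

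### A.2 Geometry near a Generic Pose

We use the following standard facts about definable sets (van den Dries and Miller 1996). Sets and maps admit finite $C^1$ stratifications. Images and closures do not increase dimension. The frontier $\overline S\setminus S$ has smaller dimension than $S$. The critical values of a definable $C^1$ map into $\mathbb R^q$ have dimension below $q$, and sets of dimension below $q$ are null.

In particular, outside a definable subset of dimension below $q$, the set $\Omega$ is locally a $q$-dimensional $C^1$ manifold on which $R$ is $C^1$ and every $R_J$ has constant rank. Call the remaining points *smooth*. A *basis* at a smooth point is a spanning set of $q$ features.

**Lemma 3** *Almost every identifiable pose $y_0$ is smooth, has a basis, and has the following property for each basis $b$. Some neighborhood $O$ of $R_b(y_0)$ has a preimage $R_b^{-1}(O)$ consisting of finitely many disjoint smooth sheets, each mapped diffeomorphically onto $O$. The density is positive and continuous at every preimage of $R_b(y_0)$.*

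*Proof* The identifiable poses form a definable set, so almost all of them are interior to it in $\Omega$. There $R$ is injective and has constant rank, and that rank must be $q$.

Fix $b$. Remove from $\mathbb R^q$ the closures of three sets: the image of the nonsmooth points, the critical values of $R_b$, and the projection of the frontier of its graph. All have dimension below $q$. Since $\Omega$ is bounded, $R_b$ is a proper local diffeomorphism over the remainder, hence locally a finite covering.

The smooth points at which the density is zero or discontinuous have a null image. Where $b$ is a basis, $R_b$ is a local diffeomorphism, so all these exceptional values have a null preimage there. ∎

Call such a pose *generic*. Fix a generic $y_0$ and put $x_0=R(y_0)$. Constants $c,C$ may now depend on $y_0$ and the model.

Let $W$ be a small closed cube centered at $x_0$, and put $V=W\cap R(\Omega)$. By identifiability, only the sheet through $y_0$ meets $R^{-1}(W)$. So for every basis $b$, the set $V$ lies in a $C^1$ graph $x=f(x_b)$ over the projection of $W$ to the coordinates in $b$. Each feature is either constant on $V$ or belongs to a basis.

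For a box $B\subset W$ meeting $V$, let $w_j$ be the length of the range of $x_j$ on $B\cap V$, meaning its supremum minus its infimum. Put $w=\max_jw_j$ and $\omega=\operatorname{diam}\psi(R^{-1}(B))$. By (K1), $cw\le\omega\le Cw$.

**Lemma 4** *There are $c_0,C>0$ such that, for every $\tau>0$, there is $\kappa>0$ with the following property. If $W$ is small enough, every box $B\subset W$ with $\mu(B)>0$ satisfies these statements, with $D$ computed under the population law given $X\in B$.*

*(a) $\mu(B)\le Cw^q$, and $P(X_j\in I\mid X\in B)\le C|I|/w_j$ for all intervals $I$ and nonconstant features $j$.*

*(b) Every spanning set contains a feature whose median split has $\|D\|\ge c_0w$.*

*(c) Some split has $4\|D\|^2\ge\omega^2/(5(q+1)^6)$.*

*(d) Every split $(j,t)$ with $\|D\|\ge\tau w$ is* central*: the threshold $t$ lies at least $\kappa w$ inside both ends of the range of $x_j$ on $B\cap V$.*

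*Proof* Constant features have $D=0$ and can be ignored. In every basis chart, the derivatives of $f$ and of $\psi(Y)$ are within $\varepsilon$ of their values at $y_0$, and the density is constant up to a factor $1\pm\varepsilon$. Here $\varepsilon\to0$ as $W$ shrinks. The other constants in this proof do not depend on $W$ or $B$.

*Normalization.* List the features in order of increasing $w_j$. Form a basis $b$ by keeping each feature that raises the rank. Since ranks are locally constant, for $i\in b$ we have
$$\partial_if_j\equiv0\quad\text{whenever }w_i>w_j. \tag{5}$$

Rescale the range of every feature to $[0,1]$. The basis features become coordinates $u\in[0,1]^q$, and feature $j$ becomes a function $g_j(u)$. Up to a null set, $B\cap V$ becomes
$$E=\{u:\ 0\le g_j(u)\le1\text{ for all }j\}.$$

By (5), however thin $B$ is, $\nabla g_j$ is bounded by $C$ and is constant up to $C\varepsilon$. So $g_j$ is within $C\varepsilon$ of an affine function $\ell_j$, and we take $\ell_i=u_i$ for $i\in b$. As $g_j$ takes the values 0 and 1, one of its partial derivatives has absolute value at least $1/(2q)$ on the whole cube. Therefore
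$$\operatorname{vol}\{u\in[0,1]^q:g_j(u)\in I\}\le2q|I|. \tag{6}$$

For each $j$, choose two points of $E$ at which $g_j$ equals 0 and 1. Let $\bar u$ be the average of all these points. For small $\varepsilon$, every $g_j(\bar u)$ and $\ell_j(\bar u)$ lies in $[1/(4d),1-1/(4d)]$. Hence $E$ contains a ball of radius $c$.

(a) The first bound follows from the bounded density. The second follows from (6) and $\operatorname{vol}E\ge c$.

(b) The set $V$ is a Lipschitz graph over any spanning set, so that set contains a feature with $w_j\ge cw$. At the median $t$, part (a) gives
$$\operatorname{Cov}(X_j,1\{X_j>t\})=\tfrac12E|X_j-t|\ge cw.$$
By (K1), there is a fixed $h\in H$ for which $\langle h,\psi\rangle$ and $R_j$ have the same derivative at $y_0$. Their difference varies by at most $C\varepsilon w$ on $R^{-1}(B)$. Thus $\langle h,D\rangle\ge(c-C\varepsilon)w$, which proves (b).

(c) Let $P$ be the polytope $\{0\le\ell_j\le1\text{ for all }j\}$. By (6), the law of $u$ is within $C\varepsilon$ in total variation of the uniform law on $P$. Moving a point of $E$ a fraction $C\varepsilon$ of the way toward $\bar u$ puts it in $P$. Also, $\psi(Y)$ is within $C\varepsilon w$ of an affine map with some linear part $\Lambda$. Hence $\omega_P:=\operatorname{diam}\Lambda P\ge\omega-C\varepsilon w$.

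Change coordinates affinely so that the uniform law on $P$ has mean zero and identity covariance. Such a convex body contains the unit ball and lies in the ball of radius $q+1$ (Kannan et al. 1995, Theorem 4.1). In particular, $\|\Lambda\|\ge\omega_P/(2(q+1))$.

Let $v$ be a top unit right singular vector of $\Lambda$. The ray in direction $v$ leaves $P$ through a facet whose unit normal $a$ satisfies $\langle a,v\rangle\ge1/(q+1)$. So $\|\Lambda a\|\ge\omega_P/(2(q+1)^2)$. On the other hand,
$$\Lambda a=\operatorname{Cov}(\Lambda u,\langle a,u\rangle)=\int_{-(q+1)}^{q+1}\operatorname{Cov}\big(\Lambda u,1\{\langle a,u\rangle>t\}\big)\,dt .$$
For some $t$ the integrand has norm at least $\omega_P/(4(q+1)^3)$.

Every facet lies in a level set of some $\ell_j$, so this is a threshold split on $\ell_j$. By (6), passing to $g_j$, to $\psi(Y)$ and to the true law changes the covariance by at most $C\varepsilon w$. This proves (c).

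(d) Let $\vartheta>0$ be small, and suppose first that $w_j\le\vartheta^dw$. There is then $s\in[w_j,\vartheta w]$ such that no $w_i$ lies in $(s,s/\vartheta)$. Call a feature thin if $w_i\le s$ and thick otherwise, and write $u=(u',u'')$ for the thin and thick basis coordinates.

By (5), thin features depend only on $u'$. Changing $u'$ changes each thick $g_i$ by at most $C\vartheta$, and $\psi(Y)$ by at most $C\vartheta w$. Freeze $u'$ at $\bar u'$ in the thick constraints. This turns $E$ into a product set and, by (6), alters it by a set of volume at most $C\vartheta$.

Under the uniform law on that product, the split depends only on $u'$, while $\psi(Y)$ is within $C\vartheta w$ of a function of the independent variable $u''$. Hence $\|D\|\le C(\vartheta+\varepsilon)w<\tau w$ for small $\vartheta$ and $\varepsilon$.

Now suppose that $w_j>\vartheta^dw$ and the split is not central. By (a), one side has probability at most $C\kappa\vartheta^{-d}$. Then (3) gives $\|D\|<\tau w$ for small $\kappa$. ∎

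Lemma 2 only says that most of the mass of a cell is concentrated. The next lemma excludes even a tiny distant piece.

**Lemma 5** *The pose $y_0$ has a neighborhood $U$ such that, for every $\zeta>0$, the event $\{Y\in U,\ \operatorname{diam}R^{-1}(A_T(X))>\zeta\}$ is negligible.*

*Proof* Fix a cube $W$ satisfying Lemma 4(a), and take $U$ small, with $R(U)$ in the concentric cube of half the side.

*The part inside $W$ shrinks.* Fix $\zeta'>0$. Suppose $Y\in U$ and $w(A_T(X)\cap W)>\zeta'$. For small $\xi$, Lemma 4(a) shows that $|X-X'|>\xi$ with conditional probability at least $1/2$. So this event is negligible by Lemma 2.

*The short sides span.* Fix a small $\sigma>0$, a nonspanning set $J$ and signs $e_j$ for $j\notin J$. Let $F$ consist of the $y\in U$ for which, with $x=R(y)$:

- $w(A_T(x)\cap W)\le\zeta'$, and
- the $j$th side of $A_T(x)$ contains $x_j+e_j\sigma$ for all $j\notin J$.

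Extend a maximal independent subset of $J$ to a basis. In that chart, $R_J$ is constant along the lines parallel to one of the added axes. Take two points of $F$ on such a line, with images $x,\tilde x$ at distance at most $\sigma$. Define $z$ by $z_J=x_J$ and, for $j\notin J$, by taking $z_j$ to be the maximum or minimum of $x_j,\tilde x_j$ according to $e_j$. Then $z$ lies in both cells. The cells therefore coincide, and $|x-\tilde x|\le\zeta'$.

It follows that each segment of length $c\sigma$ on such a line meets $F$ in a set of diameter at most $\zeta'$. By Fubini's theorem, $\pi(F)\le C\zeta'/\sigma$. Sum over $J$ and the signs, and let $\zeta'\to0$. Outside a negligible event, if $Y\in U$, the sides of $A_T(X)$ of length at most $2\sigma$ include a basis.

*The other sheets disappear.* Each other sheet in Lemma 3 defines a local diffeomorphism $s$ near $y_0$ with $R_b\circ s=R_b$ and $s(y_0)\ne y_0$. There are finitely many such maps. By identifiability, we may take $U$ so small that $R(U)$ and $R(sU)$ are more than some $\xi>0$ apart. We may also assume $\pi(sF)\ge c\pi(F)$ for all $F\subset U$.

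For a depth-$T$ cell $A$, put $F_A=\{y\in U:R(y)\in A,\ R(sy)\in A\}$. Then
$$P(|X-X'|>\xi)\ge c\,E\sum_A\frac{\pi(F_A)^2}{\mu(A)}\ge c\Big(E\sum_A\pi(F_A)\Big)^2 .$$
So the event $\{Y\in U,\ R(sY)\in A_T(X)\}$ is negligible.

Fix a large $T$. Each coordinate of $R\circ s$ is constant or has nonvanishing gradient, and the first $T$ levels use fewer than $2^T$ thresholds. Outside an event of probability $C2^T\sigma$, the point $R(sy)$ therefore lies in the same depth-$T$ cell as $R(sY)$ for all $y$ within $C\sigma$ of $Y$.

Choose $\sigma$ small and then $T'>T$ large. Apart from an arbitrarily small probability, when $Y\in U$ the cell $A_{T'}(X)$ has sides of length at most $2\sigma$ in some basis. Every pose in $R^{-1}(A_{T'}(X))$ then has the form $y$ or $sy$, with $|y-Y|\le C\sigma$. The form $sy$ is excluded because $R(sy)\notin A_T(X)$. The diameter is thus at most $C\sigma$. ∎

### A.3 Counting Cells

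Put $\alpha=1/(6(q+1)^6)$ and $\beta=1/(8q)$. A node $A$ is *local* if $A\cap R(\Omega)\subset W$, and then $w$ and $\omega$ refer to $A\cap W$. It is *typical* if
$$|N(B)-n\mu(B)|\le\eta N(A)\quad\text{for every box }B\subset A.$$

**Lemma 6** *There are $W$, $\kappa>0$ and $\eta\in(0,1/2)$ such that every local typical node with $N(A)\ge k_n/\alpha$ is split, and:*

*(i) with probability at least $p$, each child receives at least a fraction $\alpha$ of its examples;*

*(ii) with probability at least $1-\rho(y_0)$, the split is central.*

*The probabilities are over the candidate features. Both claims persist if the child means in (1) are perturbed by at most $\eta w$ for all admissible splits.*

*Proof* Divide the normalized cube into $L^q$ equal subcubes. These correspond to boxes on which $\psi(Y)$ varies by at most $Cw/L$. Conditional sample and population probabilities of boxes differ by at most $2\eta$. So for every split, the sample version of $D$, perturbed or not, is within $C(L^{-1}+L^q\eta)w$ of the population version. This is an arbitrarily small multiple of $w$ when $L$ is large and $\eta$ is small. Also, (3) holds for the sample with $\omega'=\omega+2\eta w$.

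For small $\eta$, the split of Lemma 4(c) has sample gain at least $\alpha\omega'^2$. By (3), it has $\theta(1-\theta)\ge\alpha$, so it is admissible. Suppose its feature is offered.

- Without the balance term, the chosen split also has gain at least $\alpha\omega'^2$, so it has $\theta(1-\theta)\ge\alpha$.
- With the balance term, its score is at least $\alpha^2\omega'^2$ and at most $\min(\theta,1-\theta)^2\omega'^2$.

In both cases each child receives at least a fraction $\alpha$.

Suppose next that the offered features span. The split of Lemma 4(b) is admissible, has balance term at least $1/2$, and has sample gain at least $c_0^2w^2$. The chosen split therefore has gain at least $c_0^2w^2/2$. By (3), its sample $\|D\|$ is at least $2\tau w$, for a constant $\tau>0$ independent of $W$ and $\eta$.

Choose $\kappa$ and $W$ from Lemma 4 for this $\tau$, and then take $\eta$ small. The population $\|D\|$ is at least $\tau w$, so the split is central.

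In both arguments the candidate set offers an admissible split. Redrawing can therefore only increase the probability of these two events. ∎

Fix these constants, taking $W$ of side at most one, and assume $y_0\in\Omega_*$. Then $\rho(y_0)\le p\alpha\beta$.

A local node is *$r$-open* if it is typical, $N(A)\ge k_n/\alpha$ and $w>r$. Starting from the local depth-$T$ cells, descend along every path to the first node that is not $r$-open. Let $\mathcal F(r)$ be the set of nodes reached. They partition the local depth-$T$ cells. Write $E'$ for expectation over the candidate features, with the training data fixed.

**Lemma 7** *If $0<r'\le r\le1$ and $u=nr^q/k_n\ge1$, then*
$$E'|\mathcal F(r')|\le Cu^\beta\Big(r'^{-q}+(r/r')^{q-1}E'|\mathcal F(r)|\Big),$$
*where $C$ does not depend on $n$, $T$ or the data.*

*Proof* Nodes of $\mathcal F(r)$ that are not $r'$-open each contribute one node to $\mathcal F(r')$, and the second term covers them. Let $A\in\mathcal F(r)$ be $r'$-open. It has $w\le r$, so typicality and Lemma 4(a) give $N(A)\le Cuk_n$.

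Tile $\mathbb R^d$ by half-open cubes of side $\kappa r'$, and fix a cube $Q$ meeting $A\cap V$. For a node $A'\subset A$, let $a(A')$ count the coordinates in which the side of $A'$ contains the side of $Q$. Define
$$\Phi(A')=2^{a(A')}\big(N(A')/k_n\big)^\beta\ge1 .$$

Consider the split of an $r'$-open node $A'$ meeting $Q$, and sum $\Phi$ over its children that meet $Q$.

- The sum is always at most $2\Phi(A')$.
- For a central split it is at most $\Phi(A')$. Indeed, suppose both children meet $Q$. The threshold lies more than $\kappa r'$ inside both ends of the parent's side, so that side contains the side of $Q$. Neither child's side does, so $a$ drops by one in both children.
- Under the event in Lemma 6(i), either bound improves by the factor $(1-\alpha)^\beta\le1-\alpha\beta$.

The expected sum is therefore at most $(1+\rho(y_0)-p\alpha\beta)\Phi(A')\le\Phi(A')$. By induction down the finite tree, the expected number of nodes of $\mathcal F(r')$ below $A$ that meet $Q$ is at most $\Phi(A)\le Cu^\beta$.

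Every such node contains an example and so meets $V$. It remains to count the pairs $(A,Q)$.

Since $V$ lies in a Lipschitz graph, it meets at most $Cr'^{-q}$ cubes. For each of them, at most one $A$ contains $Q\cap V$.

For any other pair, $Q\cap V$ has points both inside and outside $A$. So $Q$ contains a point $x\in A\cap V$ such that, for some nonconstant feature $j$, the value $x_j$ is within $\kappa r'$ of an endpoint of the $j$th side of $A$. In a basis containing $j$, such points project into a box with one side $2\kappa r'$ and the others at most $r$. Taking all $j$ and both endpoints, they meet at most $C(r/r')^{q-1}$ cubes for each $A$. ∎

### A.4 Proof of Theorem 1

Put $u_l=(n/k_n)^{2^{-l}}$, $r_l=(u_lk_n/n)^{1/q}$ and $e_l=r_l^q\,E'|\mathcal F(r_l)|$. Since $u_l=u_{l+1}^2$, Lemma 7 gives
$$e_{l+1}\le Cu_{l+1}^{1/(4q)}\big(1+u_{l+1}^{-1/q}e_l\big).$$
We have $r_0=1$, so $e_0\le2^T\le u_0^{1/(2q)}$ for large $n$. Fix $u_*>1$ with $u_*^{1/(4q)}\ge2C$. By induction, $e_l\le u_l^{1/(2q)}$ as long as $u_l\ge u_*$.

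Choose $l$ with $u_*\le u_l<u_*^2$, and write $\mathcal F=\mathcal F(r_l)$. Then
$$r_l\le u_*^{2/q}(k_n/n)^{1/q},\qquad E'|\mathcal F|\le u_*^{-1/2}\,n/k_n. \tag{7}$$

A node of $\mathcal F$ with $w>r_l$ either has fewer than $k_n/\alpha$ examples or is not typical. In the second case it contains a box $B$ with $\eta\mu_n(A)<|\mu_n(B)-\mu(B)|$. Since the nodes of $\mathcal F$ are disjoint,
$$\sum_{A\in\mathcal F:\,w>r_l}\mu(A)\le\frac{k_n|\mathcal F|}{\alpha n}+\Big(1+\frac1\eta\Big)\Delta_n(|\mathcal F|).$$
By (7), Markov's inequality and Lemma 1, the upper limit of the expectation of the right side tends to zero as $u_*\to\infty$.

By Lemma 5, there is a neighborhood $U$ of $y_0$ for which the event $\{Y\in U,\ A_T(X)\text{ is not local}\}$ is negligible. If $X$ lies in a node of $\mathcal F$ with $w\le r_l$, then $\operatorname{diam}C_n(X)\le Cr_l$. Taking $T$ and then $u_*$ large, we obtain
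$$\lim_{M\to\infty}\limsup_nP\Big(Y\in U,\ \operatorname{diam}C_n(X)>M(k_n/n)^{1/q}\Big)=0 .$$

By Lemma 3, countably many such neighborhoods cover almost all of $\Omega_*$. Finitely many cover all but probability $\delta/2$, which proves the first claim. The second follows from (2) and a union bound over the trees. ∎

## Appendix B: Proofs of the Remaining Theorems

We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor 1993). For a fixed class of finite VC dimension, with probability tending to one, the empirical measure $P_n$ satisfies
$$|P_n(S)-P(S)|\le C\Big(\sqrt{P_n(S)\log n/n}+\log n/n\Big) \tag{8}$$
for every $S$ in the class.

For bounded $g$, apply this to the sets $\{x\in B,\ g(y)>t\}$ and integrate over $t$. It follows that the sample mean of $g(Y)$ in every box of positive mass with $N\ge1$ examples is within $C\sqrt{\log n/N}$ of its population mean.

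**Proof of Theorem 2** Put $\bar\psi(y)=E\psi(y+\xi_1)=\chi\psi(y)$, where $\chi$ is the characteristic function of $\xi_1$. Since $\chi$ is nonzero near the origin, $\bar\psi$ satisfies (K1). It also satisfies (K2), because the Fourier transform of a compactly supported signed measure is entire and cannot vanish near the origin unless the measure is zero.

Condition on the poses. Boxes select at most $(n+1)^{2d}$ subsets of the examples. A sum of $N$ independent centered Hilbert space vectors of norm at most two exceeds $t$ in norm with probability at most $2e^{-t^2/(8N)}$ (Pinelis 1994). Combine this and the sub-Gaussian bound with a union bound. With probability tending to one, in every box with at least $k_n$ examples, the means of $\psi(Y_i+\xi_i)-\bar\psi(Y_i)$ and of $\xi_i$ have norm at most $C\sqrt{\log n/k_n}\le Cr_n$.

On this event, the tree is grown with the embedding $\bar\psi$ and with child means perturbed by at most $Cr_n$. This changes (4) by $o(1)$, so Lemmas 2 and 5 still hold.

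In Section A.4, Lemma 6 is applied only to nodes with $w>u_*^{1/q}r_n$. For large $u_*$ the perturbation is at most $\eta w$ at those nodes, so the argument applies unchanged. It gives $\operatorname{diam}C_n(X)=O_P(r_n)$ on $\{Y\in\Omega_*\}$. Finally, $|\hat Y-Y|\le\operatorname{diam}C_n(X)+Cr_n$. ∎

**Proof of Theorem 3** Let $f(x)=E[g(Y)\mid X=x]$. By (8), every leaf mean is within $o_P(1)$ of the $\mu$-average of $f$ over that leaf, uniformly over leaves.

The leaves refine the depth-$T$ cells, so the mean squared error of these averages is at most $E(f(X)-f(X'))^2$, with $X'$ as in Lemma 2. Approximate $f$ in $L^2(\mu)$ by a bounded uniformly continuous function and apply that lemma. ∎

**Proof of Theorem 4(a)** Consider a strip $I\times[-1,1]$. The coordinates are independent there and the first is uniform. A split on the first has population gain $-\theta\log\theta-(1-\theta)\log(1-\theta)$, which is $\log2$ at the median.

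For a split on the second, assume by symmetry that $t\ge0$, and put $s=P(Y_2>t)=(1-t)^2/2$. The variance of $Y_2$ is $1/6$ in the parent and $s/9$ in the right child.

Let $m(t)$ and $v(t)$ be its mean and variance in the left child, and let $F$ be its distribution function. Then
$$v'=\frac{F'}F\big((t-m)^2-v\big),\qquad t-m=\frac{\int_{-1}^tF}{F(t)}\ge\frac{1/6+t/2}{1/2+t}\ge\frac13 .$$
Since $v(0)=1/18$, it follows that $v(t)\ge1/18$. The gain is therefore at most
$$\tfrac12\log3+\tfrac s2\log\tfrac1{2s}\le\tfrac12\log3+\tfrac1{4e}<0.65<\log2 .$$

It remains to pass to the sample. Rescale any rectangle in $\Omega$ with at least $k_n$ examples to the unit square. Its population covariance is diagonal with entries at least $1/48$, since both marginal densities are at most two. By (8), its sample moments are within $o(1)$ of the population moments, and the ratio of its sample and population masses tends to one. These statements hold uniformly over the rectangles.

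A child of relative mass $s$ has an entropy within $O(1+\log(1/s))$ of that of its parent strip. Hence all admissible sample gains in strips are uniformly within $o(1)$ of their population values.

The sample median split on the first feature is admissible whenever any split is, and its balance term tends to one. It therefore beats every split on the second feature. By induction, all nodes are strips. ∎

**Proof of Theorem 4(b)** Let the first $q-1$ features be the fractional parts of
$$y_1+y_2,\qquad y_2+y_3,\qquad y_1+y_2+y_3,\qquad y_1+y_j\quad(4\le j<q),$$
and let the last be $y_q$. The defining integer matrix is unimodular, so $R$ is a semialgebraic bijection.

In a slab $\{y_q\in I\}$, each of the first $q-1$ features is independent of each single pose coordinate. A split on one of them leaves the two population means equal. By (8), its sample gain in a slab with $N$ examples is at most $C\log n/N$. The median split on $y_q$ has score at least $c(N/n)^2$ once $N\ge C\log n$.

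With probability tending to one, all nodes with $N\ge N_0=Cn^{2/3}(\log n)^{1/3}$ are therefore slabs that are split on $y_q$. By (8), every leaf then lies in a slab of width at most $2N_0/n$.

The probability that some training pose is within $2N_0/n$ of $Y$ in the last coordinate, and within $n^{-a}$ in all the others, is at most $4N_0(2n^{-a})^{q-1}$. This tends to zero when $a(q-1)>2/3$. ∎
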